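# Deciding Closed-Form Acceleration of Linear Loops over the Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The acceleration technique of Frohn and Giesl summarizes $k$ iterations of a loop by testing its guard in the first and in the last iteration. We ask how much is lost by looking only at the two ends of a run. For loops over $\mathbb Q$ or $\mathbb R$ with an affine update and a conjunction of non-strict linear inequations as guard, nothing is lost. Suppose that the inputs admitting $k$ iterations are described by some quantifier-free formula that is polynomial in the program variables and arbitrary in $k$. Then it suffices to test the first $m$ and the last $m$ iterations, for a computable constant $m$. The same holds for homogeneous loops over $\mathbb Z$. We show that the existence of such an $m$ is decidable. The problem is NP-hard, but it is solvable in polynomial time if the eigenvalues are real or the number of variables is fixed. If $m$ exists, then the non-terminating inputs form a computable polyhedron with real algebraic coefficients.

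## I. Introduction

Loop acceleration summarizes $k$ iterations of a loop in one transition, where $k$ is a fresh variable. It is used to find deep counterexamples [2] and to prove non-termination [1], [4]. If the update is affine, then the state after $k$ iterations is easy to express. The difficulty lies in the guard, which has to hold $k$ times.

Frohn and Giesl [1] solve this problem for *monotonic* guards. One part of such a guard is tested in the first iteration and the rest in the last one. Other loops are chained with themselves or strengthened, in the hope of making their guards monotonic. Later work added further sufficient conditions [3], [4].

This raises a question that, to our knowledge, has not been asked: *how much is lost by looking only at the two ends of a run?* A summary could also inspect the middle of the run, distinguish cases, or use non-linear arithmetic. We show that none of this helps for linear loops over the rationals, and we determine the loops for which the ends suffice. For loops with affine updates and conjunctive, non-strict linear guards, our contributions are:

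(a) **A complete acceleration technique** (Sect. III). Over $\mathbb Q$ or $\mathbb R$, a loop has an exact quantifier-free acceleration that is polynomial in the program variables iff it has a *window*. This is a number $m$ such that testing the first $m$ and the last $m$ iterations suffices. The same holds over $\mathbb Z$ for homogeneous loops.

(b) **A decision procedure** for the existence of a window (Sect. IV). It works in every dimension and for arbitrary eigenvalues, and it runs in polynomial time for real eigenvalues or fixed dimension. The general problem is NP-hard.

(c) **A complete non-termination criterion for loops with a window** (Sect. III-C). Their non-terminating inputs form a computable polyhedron.

Whenever a window exists, the resulting acceleration is exact over $\mathbb Z$ as well. For inhomogeneous integer loops, however, the equivalence in (a) fails (Ex. 7). Sect. II fixes the notation and Sect. V discusses related work. The proofs are given in the appendix.

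## II. Preliminaries

A *linear loop* is a transition
$$\alpha:\quad \mathsf f(\boldsymbol x)\to \mathsf f(A\boldsymbol x+\boldsymbol b)\ \ [\,g_1(\boldsymbol x)\ge 0\land\dots\land g_s(\boldsymbol x)\ge 0\,]$$
where $A\in\mathbb Q^{d\times d}$, $\boldsymbol b\in\mathbb Q^d$, and the $g_j$ are affine with rational coefficients. We write $\mathrm{up}(\boldsymbol x)=A\boldsymbol x+\boldsymbol b$. The *homogeneous part* of $\alpha$ results from dropping $\boldsymbol b$ and the constant terms of the $g_j$. The loop is *homogeneous* if it equals its homogeneous part.

The inputs that admit a *run of length* $k$ form the polyhedron
$$P_k=\{\boldsymbol x\in\mathbb R^d\mid g_j(\mathrm{up}^n(\boldsymbol x))\ge0\text{ for all } j \text{ and all } 0\le n<k\}.$$
Chaining $m$ copies of $\alpha$ yields the loop $\alpha^m$ with update $\mathrm{up}^m$ and guard $\boldsymbol x\in P_m$.

The *period* $L$ of $\alpha$ is the least common multiple of the orders of all roots of unity of the form $\lambda/\mu$, where each of $\lambda,\mu$ is $1$ or a non-zero eigenvalue of $A$. If all eigenvalues are real, then $L\le2$. Moreover, $L$ is bounded in terms of $d$.

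Following [1], a guard is *monotonic* if it can be split as $\varphi_{ci}\land\varphi_{si}\land\varphi_{md}$ such that

- $\varphi_{si}$ implies $\mathrm{up}(\varphi_{si})$, i.e., $\varphi_{si}$ is a *simple invariant*,
- $\varphi_{si}\land\mathrm{up}(\varphi_{md})$ implies $\varphi_{md}$, and
- the whole guard implies $\mathrm{up}(\varphi_{ci})$.

**Example 1 (Linear Loops).** We use the following loops throughout.
$$\begin{array}{lll}
\alpha_1:&\mathsf f(x,y,z)\to\mathsf f(y,z,3y-x)&[x\ge0]\\
\alpha_2:&\mathsf f(x,y,z,v)\to\mathsf f(x,2y,4z,v)&[x+y+z\ge0\land v-z\ge0]\\
\alpha_3:&\mathsf f(x,y,z)\to\mathsf f(x,2y,4z)&[x+y+z\ge0\land -z\ge0]
\end{array}$$

As in [3], [4], we look for quantifier-free summaries. We put no restriction on how they depend on $k$.

**Definition 2 (Closed-Form Acceleration).** Let $\mathbb D\in\{\mathbb Z,\mathbb Q,\mathbb R\}$. Let $\psi$ be a Boolean combination of finitely many atoms $p(k,\boldsymbol x)\ge0$, where each $p$ is a polynomial in $\boldsymbol x$ whose coefficients are arbitrary real-valued functions of $k$. Then $\psi$ is a *closed-form acceleration* of $\alpha$ over $\mathbb D$ if
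$$\psi(k,\boldsymbol x)\iff\boldsymbol x\in P_k\qquad\text{for all }k>0\text{ and }\boldsymbol x\in\mathbb D^d.$$

So $\psi$ may refer to $2^k$, to $k\bmod 3$, to the final state $\mathrm{up}^k(\boldsymbol x)$, or to $\mathrm{up}^{\lfloor k/2\rfloor}(\boldsymbol x)$. It may not contain further existentially quantified integer variables. With these, every integer loop would have a summary by Matiyasevich's theorem.

## III. Accelerating Loops via Their Endpoints

We introduce our acceleration technique in Sect. III-A, show its completeness in Sect. III-B, and apply it to non-termination in Sect. III-C.

### A. Windows and Dips

**Definition 3 (Windows, Dips).** A loop has the *window* $m\ge1$ if for all $k\ge m$ and $\boldsymbol x\in\mathbb R^d$,
$$\boldsymbol x\in P_m\ \land\ \mathrm{up}^{k-m}(\boldsymbol x)\in P_m\implies\boldsymbol x\in P_k .$$
It has *dips* if there is a *width* $w\ge1$ such that for every $N\ge1$, some $\boldsymbol x\in\mathbb R^d$ satisfies
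$$\boldsymbol x\in P_N,\qquad \mathrm{up}^{N+w}(\boldsymbol x)\in P_N,\qquad \boldsymbol x\notin P_{2N+w}.$$

If $\alpha$ has the window $m$, then the transition
$$\boxed{\ \mathsf f(\boldsymbol x)\to\mathsf f(\mathrm{up}^k(\boldsymbol x))\ \ [\,\boldsymbol x\in P_m\land \mathrm{up}^{k-m}(\boldsymbol x)\in P_m\land k\ge m\,]\ }$$
describes exactly the runs of length at least $m$, over $\mathbb Z$, $\mathbb Q$, and $\mathbb R$. The shorter runs are described by $\alpha,\dots,\alpha^{m-1}$. If a guard is monotonic over $\mathbb Q$, then the soundness proof of **Accelerate** in [1] shows that the loop has the window $1$.

**Example 4 (Ex. 1 continued).** Let $u(n)$ be the value of $x$ after $n$ updates of $\alpha_1$. Then $3u(n)=u(n-1)+u(n+2)$. So a negative minimum of $u$ on $[0,k)$ cannot be attained at any $n$ with $1\le n\le k-3$. Hence, $\alpha_1$ has the window $2$.

Yet no chain $\alpha_1^m$ has a monotonic guard. The eigenvalues of $\alpha_1$ are $l\approx0.35$, $r\approx1.53$, and $q\approx-1.88$. The sequences $r^n\pm\varepsilon q^n$ show that no non-empty part of the guard of $\alpha_1^m$ is a simple invariant, so $\varphi_{si}$ is empty. The sequence $r^{n-m+1/2}-l^{n-m+1/2}$ is negative exactly for $n<m$, so $\varphi_{md}$ is empty, too. Then the guard equals $\varphi_{ci}$ and is a simple invariant, a contradiction.

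The loop $\alpha_2$ has dips of width $1$. Its first guard expression can take the values $(2^{n-N}-1)^2-\frac18$, which are negative only for $n=N$. A large $v$ satisfies the second inequation as long as needed.

### B. Completeness

A loop with dips has no window. The converse is less obvious, since the width of a dip must not depend on $N$.

**Theorem 5 (Dichotomy).** *Every linear loop $\alpha$ has either a window or dips. One can decide which is the case in time polynomial in the size of $\alpha$ and its period $L$. If a window exists, then one can be computed.*

The time bound concerns the decision only. We claim no bound on the size of the window. Sect. IV presents the procedure behind Thm. 5.

A dip can be moved to any position of a long run, and it forces $P_k$ to have a facet that stems from this position. On the other hand, a polynomial of bounded degree can only account for boundedly many facets. This yields our Contribution (a).

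**Theorem 6 (Completeness).** *Let $\alpha$ be a linear loop.*

1. *The following are equivalent: (i) $\alpha$ has a window; (ii) $\alpha$ has a closed-form acceleration over $\mathbb R$; (iii) $\alpha$ has one over $\mathbb Q$; (iv) the number of facets of $P_k$ is bounded. If they fail, then $P_k$ has $\Omega(k)$ facets.*
2. *If $\alpha$ has a closed-form acceleration over $\mathbb Z$ and every $P_k$ contains an integer point, then the homogeneous part of $\alpha$ has a window. In particular, a homogeneous loop has a closed-form acceleration over $\mathbb Z$ iff it has a window.*

Thus, $\alpha_2$ has no closed-form acceleration over any of the three domains. The next example shows that homogeneity is needed in the last claim.

**Example 7 (An Inhomogeneous Integer Loop).** The loop $\mathsf f(x,y)\to\mathsf f(x+y,y+1)\ [x\ge0]$ has dips, as $x$ follows a convex parabola. For integer inputs, the minimum is attained after $-y$ steps. So over $\mathbb Z$, it suffices to test the first and the last iteration together with $0\le -y<k\Rightarrow 2x\ge y^2-y$.

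### C. Proving Non-Termination

The processor **Nonterm** of [1] applies if the guard is a simple invariant, possibly after strengthening it. For loops with a window, one linear strengthening captures all witnesses of non-termination.

**Theorem 8 (Non-Termination).** *If a linear loop has a window, then its set $P_\omega=\bigcap_kP_k$ of non-terminating inputs is a polyhedron. One can compute a conjunction of linear inequations with real algebraic coefficients that defines $P_\omega$, and this conjunction is a simple invariant. In particular, non-termination on a given rational input is decidable for such loops.*

Irrational coefficients cannot be avoided. The loop $\mathsf f(x,y)\to\mathsf f(y,3y-x)\ [x\ge0]$ has the window $1$, and $P_\omega$ is given by $x\ge0\land 2y\ge(3-\sqrt5)\,x$.

## IV. Deciding the Existence of Windows

We now present Contribution (b). The idea is to replace long runs by runs that are infinite in both directions. A window exists iff these are non-negative combinations of exponentials, once the inequations that can be satisfied independently have been removed.

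### A. Normalizing the Loop

A loop is *normal* if it is homogeneous, its update matrix is invertible, and no quotient of two distinct eigenvalues is a root of unity. We call the inequations of its guard *rows*.

**Lemma 9 (Normalization).** *In time polynomial in the size of $\alpha$ and $L$, one can compute a normal loop $\beta$ with a distinguished row $j_0$ such that:*

1. *$\alpha$ has runs of every length iff $\beta$ has runs of every length on which the row $j_0$ is positive.*
2. *From a window of $\beta$, one can compute a window of $\alpha$.*
3. *If $\alpha$ has runs of every length and $\beta$ has dips, then $\alpha$ has dips.*

From now on, let $\beta$ be a normal loop with update matrix $B$ and rows $\boldsymbol c_j\boldsymbol x\ge0$ for $j\in R$. The *trace* of a real vector $\boldsymbol x$ is the family $u$ with
$$u_j(n)=\boldsymbol c_jB^n\boldsymbol x\qquad(j\in R,\ n\in\mathbb Z).$$
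For $I\subseteq R$, let $U_I$ be the space of all traces, restricted to the rows in $I$. It has finite dimension, and the shift $(Su)(n)=u(n+1)$ is a linear bijection on it. Let $K_I\subseteq U_I$ be the cone of those elements whose entries are all non-negative. We say that $u$ *vanishes on* $J$ if $u_j(n)=0$ for all $j\in J$ and $n\in\mathbb Z$.

### B. Removing Rows

In $\alpha_2$, a large $v$ satisfies the second row without affecting the first one. We detect such situations as follows.

A *mode* of $I$ is a non-zero $u\in K_I$ of the form $u_j(n)=u_j(0)\cdot\lambda^n$ with one $\lambda>0$ for all rows. For $J\subseteq I$, the procedure $\mathrm{peel}(I,J)$ repeatedly picks a mode of $I$ that vanishes on $J$ and deletes the rows from $I$ on which this mode is positive. When there is no such mode, it returns $I$. The choices do not matter for our results.

Call $I$ *exposed* if for every finite $T\subset\mathbb Z$, there is a trace $z$ that vanishes on $I$ and satisfies $z_j(n)>0$ for all $j\in R\setminus I$ and $n\in T$. Clearly, $R$ is exposed.

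**Lemma 10 (Peeling).** *Let $I$ be exposed, $J\subseteq I$, and $I'=\mathrm{peel}(I,J)$. Then $J\subseteq I'\subseteq I$, the set $I'$ is exposed, and $0$ is the only element of $K_{I'}$ that vanishes on $J$.*

We write $I_\varnothing=\mathrm{peel}(R,\varnothing)$ and $I_j=\mathrm{peel}(R,\{j\})$.

### C. Characterizing Windows

An element of $U_I$ is a *mixture* if each of its rows is a non-negative linear combination of sequences $\lambda^n$ with $\lambda>0$. Let $E_I$ consist of those $u\in U_I$ that have only finitely many negative entries. We call $I$ *rigid* if every element of $E_I$ is a mixture.

**Theorem 11 (Criterion).** *Let $\beta$ be normal. If $I_j$ is rigid for every $j\in R$, then $\beta$ has a window, which can be computed. Otherwise, $\beta$ has dips.*

To see why rigidity helps, note that a row of a mixture that is zero once is zero forever. By compactness, a guard expression cannot merely touch zero in the middle of a long run. But a violation of the guard between two long valid segments can be lifted until it just touches zero, so there is no such violation. Conversely, the absence of dips implies an inequality $Su\le H\cdot u$ on $K_{I_j}$, and this forces all extreme rays of $K_{I_j}$ to be modes.

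**Example 12 (Ex. 1 continued).** The loop $\alpha_2$ is normal, with $u_1(n)=x+2^ny+4^nz$ and $u_2(n)=v-4^nz$. The set $\{1,2\}$ is rigid, since $u\in E_{\{1,2\}}$ forces $z=0$ and $x,y,v\ge0$. However, the mode given by $v=1$ and $x=y=z=0$ vanishes on row $1$. So $I_1=\{1\}$, which is not rigid. Hence, peeling is necessary to detect the dips of $\alpha_2$.

For $\alpha_3$, we get $I_1=\{1,2\}$ and $I_2=\{2\}$. Both sets are rigid, so $\alpha_3$ has a window.

### D. Testing Rigidity

Every $u\in U_I$ has a unique representation
$$u_j(n)=\sum_{\lambda,e}\gamma_{j,\lambda,e}(u)\cdot n^e\lambda^n,$$
where $\lambda$ ranges over the eigenvalues of $B$ and $e$ is smaller than the dimension of $B$. We set $\gamma_{j,\lambda,e}=0$ for all other $\lambda$. The *level* $(r,e)$ consists of the terms with $|\lambda|=r$ and exponent $e$. For the direction $n\to+\infty$, we order levels lexicographically by $(r,e)$. For $n\to-\infty$, we order them by $(1/r,e)$.

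Let $W\subseteq U_I$ be a subspace and let $j$ be a row that is not zero on all of $W$. For each direction $\pm$, let $(r,e)$ be the highest level of row $j$ whose coefficients do not all vanish on $W$. Then $(\pm1)^e\gamma_{j,r,e}$ is a *leading form* of $W$. It is real-valued, and it may be the zero form.

**Algorithm 1:** rigid$(I)$

1. $W\leftarrow U_I$
2. $Q\leftarrow\{u\in W\mid \ell(u)\ge0\text{ for all leading forms }\ell\text{ of }W\}$
3. If a leading form, say of row $j$ and level $(r,e)$, vanishes on $Q$, then set $W\leftarrow\{u\in W\mid\gamma_{j,\lambda,e}(u)=0\text{ for all }|\lambda|=r\}$ and go to Step 2.
4. Return whether all elements of $Q$ are mixtures.

**Lemma 13 (Rigidity).** *Alg. 1 decides whether $I$ is rigid. Both Alg. 1 and $\mathrm{peel}$ can be implemented in time polynomial in the size of $\beta$.*

Alg. 2 combines these ingredients into the procedure of Thm. 5.

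**Algorithm 2:** Deciding the Existence of a Window

1. Compute $\beta$ and $j_0$ from $\alpha$ by Lemma 9.
2. If $j_0\in I_\varnothing$, then return "window". (Here, some $P_m$ is empty.)
3. If rigid$(I_j)$ holds for all $j\in R$, then return "window".
4. Return "dips".

For a single inequation, the criterion can be read off the eigenvalues.

**Corollary 14 (One Inequation).** *Let $\alpha$ be homogeneous with the guard $\boldsymbol c\boldsymbol x\ge0$, and let $\chi$ be the monic polynomial of least degree with $\boldsymbol c\,\chi(A)=0$. Suppose that no quotient of two distinct non-zero roots of $\chi$ is a root of unity. If $\chi$ has no positive root, then $\alpha$ has a window. Otherwise, let $l$ and $r$ be its least and greatest positive root. Then $\alpha$ has a window iff at most two roots $\lambda$ of $\chi$, counted with multiplicity, satisfy $l\le|\lambda|\le r$.*

This explains the window of $\alpha_1$, where $|q|>r$. Finally, the dependence on the period in Thm. 5 cannot be removed unless P = NP.

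**Theorem 15 (Hardness).** *It is NP-hard to decide whether a homogeneous linear loop with integer coefficients has a window.*

## V. Conclusion and Related Work

### A. Conclusion

For linear loops over $\mathbb Q$ or $\mathbb R$, and for homogeneous ones over $\mathbb Z$, chaining followed by a test at both ends is a complete method for closed-form acceleration. Its applicability is decidable. When it applies, it also yields the exact set of non-terminating inputs. We have not implemented the procedure.

### B. Related Work

The closest works are [1]–[4]. Kroening, Lewis, and Weissenbacher [2] test a decreasing guard in the last iteration. Frohn and Giesl [1] combine this with invariants that are tested in the first one. Frohn [3] and Frohn and Fuhs [4] turn such conditions into a calculus and add eventual monotonicity. These techniques also handle non-linear loops, but they are sufficient criteria. By Thm. 6, every linear loop for which they produce a closed-form acceleration over $\mathbb Q$ has a window.

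Exact acceleration into Presburger arithmetic is known for updates whose matrix has finitely many powers [5], [6] and for octagonal relations [7]. For translations with convex guards, testing the two ends is a known optimization [8]. General linear loops are accelerated in [9], but by over-approximation.

The one-sided condition that $P_k$ eventually stabilizes is called finite determination in control theory [10]. For one inequation, it is related to recurrences with non-negative coefficients [11]. A special case is constant runtime, which is decided over $\mathbb Q$ and $\mathbb R$ for real eigenvalues in [12]. Step 2 of Alg. 2 is a test for constant runtime, and we claim no novelty for this step.

Termination of linear loops on *all* inputs is decidable [13]–[15]. Non-termination on a *given* input is the Positivity Problem. For this problem, we know of decision procedures only in special cases, such as low order [16] and, in a recent preprint, simple sequences [17]. In general, the set of non-terminating inputs is not even semi-algebraic [18], in contrast to Thm. 8.

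Several ideas in our proofs are classical. Lifting a solution until it touches zero is a standard way to prove maximum principles [19]. The argument that extreme non-negative solutions are exponentials comes from the theory of harmonic functions on abelian groups [20], [21]. Peeling is a form of facial reduction [22] with eigenvectors, whose role for termination goes back to [13]; eigenvectors are also eliminated successively in [23]. The use of dominant terms in Alg. 1 follows [14].

### C. Future Work

We leave open which inhomogeneous loops have closed-form accelerations over $\mathbb Z$. For those with integer runs of every length, Sect. III gives one sufficient and one necessary condition. We also leave open how large the least window can be, and the exact complexity of the problem for unbounded periods.

## Appendix: Proofs

We prove the results of Sect. IV first, as those of Sect. III depend on them. We use elementary convexity, standard polynomial-time arithmetic with algebraic numbers, and the following three results.

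- **Skolem–Mahler–Lech** [24]. Let $\sum_\lambda p_\lambda(n)\lambda^n$ be a non-zero sequence with complex polynomials $p_\lambda$ and finitely many $\lambda\ne0$. If no quotient of two distinct $\lambda$ is a root of unity, then it has only finitely many zeros $n\in\mathbb Z$.
- **Linear programming over number fields** [25], [26]. Feasibility of linear inequations over a real number field $\mathbb Q(\lambda)$ is decidable in time polynomial in the size of the input and the degree of $\lambda$.
- **Tarski.** The first-order theory of the real field is decidable, and the real algebraic numbers satisfy the same sentences.

### Proof of Lemma 9

We transform $\alpha$ in three steps.

*Homogenization.* Add a variable $x_0$ that is never changed, multiply all constant terms by $x_0$, and add the row $x_0\ge0$. Call the result $\hat\alpha$ and its matrix $\hat A$. The runs of $\alpha$ are the runs of $\hat\alpha$ with $x_0=1$. So a window of $\hat\alpha$ is a window of $\alpha$.

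Now let $\alpha$ have runs of every length and let $\hat{\boldsymbol x}$ witness a dip of $\hat\alpha$ for $N$ and $w$. Choose $\boldsymbol y\in P_{2N+w}$. For small $\varepsilon>0$, the vector $\hat{\boldsymbol x}+\varepsilon(1,\boldsymbol y)$ is still a witness, and it has $x_0>0$. Scaling it to $x_0=1$ gives a witness for $\alpha$.

*Restriction.* Restrict $\hat\alpha$ to the image of $\hat A^{d+1}$. This is a rational subspace on which $\hat A$ is bijective, and every run lies in it after $d+1$ steps. So a window $m$ of the restriction yields the window $m+d+1$ of $\hat\alpha$. Dips of the restriction are dips of $\hat\alpha$.

*Chaining.* Let $\beta$ be the chain of $L$ copies of the restriction, and let $j_0$ be a copy of the row $x_0\ge0$. If $\lambda^L/\mu^L$ is a root of unity for non-zero eigenvalues $\lambda,\mu$ of $\hat A$, then so is $\lambda/\mu$, and hence $\lambda^L=\mu^L$. Thus, $\beta$ is normal.

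A window $m$ of $\beta$ yields the window $(m+1)L$ of the restriction. Indeed, apply it to the first $\lfloor k/L\rfloor$ blocks of $L$ steps. The last $m$ of these blocks and the remaining steps all lie among the last $(m+1)L$ steps. Dips of $\beta$ of width $w$ yield dips of the restriction of width $Lw$.

All three steps preserve whether there are runs of every length with $x_0>0$, which gives Claim 1. Each quotient $\lambda/\mu$ has degree at most $(d+1)^2$, so its order, if finite, is polynomial in $d$. Hence, $L$ and $\beta$ can be computed within the stated time. ∎

### Proof of Lemma 10

Rows in $J$ are never deleted. Suppose that one step deletes rows by a mode $v$ of an exposed set $I$, leaving $I''$. Given $T$, let $z$ be a trace that exposes $I$ on $T$, and let $\tilde v$ be a trace whose restriction to $I$ is $v$. For small $\varepsilon>0$, the trace $z+\varepsilon\tilde v$ vanishes on $I''$ and is positive on $(R\setminus I'')\times T$. By induction, $I'$ is exposed.

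Let $C$ be the cone of those elements of $K_{I'}$ that vanish on $J$. It is closed, convex, contains no line, and satisfies $S(C)\subseteq C$. If $C\ne\{0\}$, then there is a linear form $\ell$ that is positive on $C\setminus\{0\}$, and $C_1=\{u\in C\mid\ell(u)=1\}$ is compact and convex. By Brouwer's theorem, the map $u\mapsto Su/\ell(Su)$ has a fixed point in $C_1$. This is a mode of $I'$ that vanishes on $J$, which contradicts the termination condition of $\mathrm{peel}$. ∎

### Proof of Theorem 11

We use the following observation.

> (C) If a subspace $Y\subseteq U_I$ satisfies $Y\cap K_I=\{0\}$, then for some $m$, no non-zero element of $Y$ is non-negative on $[-m,m]$.

Indeed, the unit vectors of $Y$ that are non-negative on $[-m,m]$ form a decreasing sequence of compact sets with empty intersection.

**Rigidity yields a window.** Consider the following conditions on $m\ge1$.

- (W1) Every trace that is non-negative on $[0,m)$ vanishes on $I_\varnothing$.
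- (W2) For every $j\in R$, every trace $u$ that is non-negative on $[-m,m]$ and satisfies $u_j(0)=0$ vanishes on $\{j\}$.

By Lemma 10, we have $K_{I_\varnothing}=\{0\}$. So by (C) and a shift, (W1) holds for all large $m$. This does not need rigidity.

For (W2), let $Y=\{u\in U_{I_j}\mid u_j(0)=0\}$ and $u\in Y\cap K_{I_j}$. As $I_j$ is rigid, $u$ is a mixture, so $u_j(0)=0$ implies that $u$ vanishes on $\{j\}$. By Lemma 10, $u=0$. Thus, (C) shows that (W2) holds for all large $m$.

A row of a trace is zero iff it is zero at $\dim B$ consecutive positions. So for each $m$, both conditions are implications between rational linear constraints, and we can find a suitable $m$ by search.

We show that any such $m$ is a window. Let $k\ge m$, and let the trace $u$ be non-negative on $[0,m)\cup[k-m,k)$. By (W1), $u$ vanishes on $I_\varnothing$. Let $z$ expose $I_\varnothing$ on $T=[0,k)$, and let $t\ge0$ be least such that $u'=u+tz$ is non-negative on $T$.

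Assume $t>0$. Then $u'_j(n)=0$ for some $j\notin I_\varnothing$ and $n\in T$. Since $u'_j$ is positive on $[0,m)\cup[k-m,k)$, we have $m\le n<k-m$. So $u'$ is non-negative on $[n-m,n+m]$. By (W2), applied to $S^nu'$, the row $u'_j$ is zero. This contradicts $u'_j(0)>0$. Hence $t=0$, i.e., $u$ is non-negative on $[0,k)$.

**Without dips, every exposed set is rigid.** Assume that $\beta$ has no dips. For an exposed set $I$, the following situation is then impossible:

> (D) There is an $n_0\ge1$ such that for every $N$, some $u\in U_I$ is non-negative for $n_0\le|n|<n_0+N$ and has a negative entry with $|n|<n_0$.

Otherwise, extend $u$ to a trace and add a large multiple of a trace that exposes $I$ on $[-n_0-N,n_0+N]$. This leaves the rows in $I$ unchanged and makes all others positive on that interval. So $\beta$ would have dips of width $2n_0-1$.

We derive four consequences, each for all exposed sets $I$.

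*(i) $E_I=K_I$.* An element of $E_I\setminus K_I$ yields (D).

*(ii) If $u\in K_I$ and $u_i(0)=0$, then $u$ vanishes on $\{i\}$.* Suppose that $u_i(t)>0$ for some $t\in\mathbb Z$. By the Skolem–Mahler–Lech theorem, there is an $n_0\ge1$ such that all non-zero rows of $u$ are positive for $|n|\ge n_0$. The zero rows of $u$ are also zero rows of $S^tu$. So for every $N$ and sufficiently small $\varepsilon>0$, the element $u-\varepsilon S^tu$ is non-negative for $n_0\le|n|<n_0+N$. Its entry in row $i$ at position $0$ is negative. This yields (D).

*(iii) There is an $H>0$ with $Hu-Su\in K_I$ for all $u\in K_I$.* Let $i\in I$ and $I'=\mathrm{peel}(I,\{i\})$. By Lemma 10 and by (ii) for $I'$, every non-zero $u\in K_{I'}$ has $u_i(0)>0$. The unit vectors of $K_{I'}$ form a compact set, so there is an $H_i>0$ with $u_i(1)\le H_i\,u_i(0)$ on $K_{I'}$. The restriction of an element of $K_I$ lies in $K_{I'}$, so the same inequality holds on $K_I$. Applying it to all shifts, we obtain (iii) for any $H\ge\max_iH_i$.

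*(iv) $I$ is rigid.* Let $u$ span an extreme ray of $K_I$. We have $Hu=Su+(Hu-Su)$ with both summands in $K_I$. So $Su$ is a multiple of $u$, with a positive factor as $S$ is injective. Hence, $u$ is a mode. The cone $K_I$ is closed and contains no line, so each of its elements is a sum of vectors on extreme rays, and thus a mixture. By (i), $I$ is rigid.

All sets $I_j$ are exposed by Lemma 10. So if one of them is not rigid, then $\beta$ has dips. ∎

### Proof of Lemma 13

We start with a standard fact. Let $T(n)=\sum_\zeta a_\zeta\zeta^n$ be real-valued, where $\zeta$ ranges over finitely many numbers of modulus $1$. Suppose that $\liminf T(n)\ge0$ for $n\to+\infty$ or for $n\to-\infty$. In that direction, $|T(n)|-T(n)$ tends to $0$, so the Cesàro mean of $|T|$ is $a_1$. As $a_\zeta$ is the Cesàro mean of $T(n)\zeta^{-n}$, we obtain $|a_\zeta|\le a_1$ for all $\zeta$.

Let $\ell$ be a leading form of $W$ for the row $j$ and the level $(r,e)$. Dividing $u_j(n)$ by $|n|^er^n$ and applying this fact gives
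$$|\gamma_{j,\lambda,e}(u)|\le\ell(u)\qquad\text{for all }u\in W\cap E_I\text{ and all }|\lambda|=r. \tag{1}$$

*Correctness.* By (1), $E_I\subseteq W$ implies $E_I\subseteq Q$, and Step 3 preserves $E_I\subseteq W$. Each execution of Step 3 lowers the dimension of $W$, so the algorithm terminates with $E_I\subseteq Q$. Hence, if all elements of $Q$ are mixtures, then $I$ is rigid.

For the converse, note that no leading form vanishes on the final $Q$. Summing suitable elements yields a $u^*\in Q$ on which all leading forms are positive. The space $W$ is defined by the vanishing of individual coefficients. So it is closed under the spectral projection that keeps only the terms with $\lambda>0$. This projection does not change the leading forms, and we may assume that $u^*$ has only such terms. Then for every $h\in W$ and all sufficiently small $\varepsilon\ge0$, the leading terms of $u^*$ dominate in $u^*+\varepsilon h$, so that $u^*+\varepsilon h\in E_I$. Thus, $E_I$ spans $W$.

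Now let $I$ be rigid. Then all elements of $W$ consist of terms $\lambda^n$ with $\lambda>0$. For $u\in Q$ and $\varepsilon>0$, all leading forms are positive on $u+\varepsilon u^*$. So this element lies in $E_I$ and is a mixture. Letting $\varepsilon\to0$ shows that $u$ is a mixture.

*Complexity.* We represent a trace by its vector $\boldsymbol x$. The coefficient $\gamma_{j,\lambda,e}$ is a linear form over $\mathbb Q(\lambda)$ in the component $\boldsymbol x_\lambda$ of $\boldsymbol x$ in the generalized eigenspace of $\lambda$. These components are independent, apart from the relation $\boldsymbol x_{\bar\lambda}=\overline{\boldsymbol x_\lambda}$. Every constraint of $W$ and $Q$ concerns a single component, and inequations only concern components with $\lambda>0$.

Hence, whether a coefficient vanishes on $W$ is a question of linear algebra over one field $\mathbb Q(\lambda)$ of degree at most $\dim B$. Whether a leading form vanishes on $Q$ is a linear program over one such real field. As $Q$ spans $W$, Step 4 consists of two tests of the same kinds:

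- $\gamma_{j,\lambda,e}$ vanishes on $W$ unless $\lambda>0$ and $e=0$, and
- $\gamma_{j,\lambda,0}\ge0$ holds on $Q$ for all $\lambda>0$.

Ordering the levels only requires comparing the moduli of two eigenvalues at a time. There are at most $\dim B+1$ rounds.

For $\mathrm{peel}(I,J)$, fix an eigenvalue $\lambda>0$ and a row $i\in I$. We ask for an $\boldsymbol x_\lambda$ with $\gamma_{i,\lambda,0}=1$ such that for all $j\in I$ we have $\gamma_{j,\lambda,e}=0$ for $e>0$ and $\gamma_{j,\lambda,0}\ge0$, with equality if $j\in J$. This is a linear program over $\mathbb Q(\lambda)$. If it is feasible for some rows $i$, then the sum of their solutions is a mode that is positive on exactly these rows, and we delete them. This happens at most $|R|$ times. ∎

### Proof of Corollary 14

By minimality of $\chi$, the sequences $(\boldsymbol cA^n\boldsymbol x)_{n\ge0}$ are exactly the real solutions of the recurrence with characteristic polynomial $\chi$. As in the restriction step of Lemma 9, we may remove the root $0$ from $\chi$. If nothing remains, then the claim is trivial. Otherwise, we replace $A$ by the companion matrix of $\chi$. The resulting loop is normal, and $I_1=\{1\}$. By Thm. 11, it has a window iff $\{1\}$ is rigid.

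Let $0\ne u\in E_{\{1\}}$. By (1), applied to $W=\mathbb Ru$, the greatest and the least modulus occurring in $u$ are roots of $\chi$. So if there is no positive root, then $E_{\{1\}}=\{0\}$. Otherwise, $u$ only involves roots with $l\le|\lambda|\le r$.

Suppose that there are at most two such roots. Then they are positive, because non-real roots come in pairs and $-r$ is not a root. So $u(n)$ has the form $al^n+br^n$ with $l<r$, or the form $(a+bn)r^n$. Non-negativity for $n\to\pm\infty$ gives $a,b\ge0$ in the first case, and $a\ge0$ and $b=0$ in the second. Hence, $\{1\}$ is rigid.

If there are at least three such roots, then one of the following is an element of $E_{\{1\}}$ that is not a mixture:

- $l^n+r^n-\operatorname{Re}(\mu^n)$, if $\mu\notin\{l,r\}$ is a root with $l\le|\mu|\le r$;
- $l^n+nr^n$ or $r^n-nl^n$, if $l<r$ and $r$ or $l$, respectively, is a multiple root;
- $n^2r^n$, if $l=r$ has multiplicity at least three. ∎

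### Proof of Theorem 15

We reduce from 3-colorability. Take a non-empty graph without isolated vertices, orient its edges, and assign distinct primes $p_v\ge3$ of polynomial magnitude to its vertices. For each edge $vw$ and each $(a,b)\in\mathbb Z/p_v\times\mathbb Z/p_w$, we use a variable $x_{vw}(a,b)$. With two more variables $y$ and $z$, the update is
$$x_{vw}(a,b)\leftarrow 2\,x_{vw}(a+1,b+1),\qquad y\leftarrow y,\qquad z\leftarrow4z .$$
For $c\in\prod_v\mathbb Z/p_v$, let
$$g_c=\sum_{vw}x_{vw}(c_v,c_w)\qquad\text{and}\qquad h=\sum_{vw}\ \sum_{\substack{a,b\in\{0,1,2\}\\ a\ne b}}x_{vw}(a,b).$$
The guard is $y\ge0\land z\ge0\land g_{\boldsymbol 0}\ge0\land y+z+h\ge0$.

Let $C$ be the cone where $y$, $z$, and all $g_c$ are non-negative. It is invariant under the update and its inverse. After $n$ updates, the value of $g_{\boldsymbol 0}$ is $2^ng_{(n,\dots,n)}$. So by the Chinese Remainder Theorem, $P_M\subseteq C$ for $M=\prod_vp_v$.

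If $c$ is a proper coloring with the colors $0,1,2$, then $h=\sum_\pi g_{\pi\circ c}$, where $\pi$ ranges over the six permutations of the colors. So the guard holds on all of $C$. Then $P_k=C$ for all $k\ge M$, and $M$ is a window.

Conversely, suppose that $h\ge0$ holds on $C$. By Farkas' Lemma, $h$ is a non-negative combination of the $g_c$. Any $g_c$ with a positive weight only contains variables of $h$, so $c$ is a proper coloring.

Thus, if there is no proper coloring, then $C$ contains a point with $h<0$. Set $y=z=\varepsilon$ in this point, where $0<2\varepsilon<-h$. Its orbit violates the guard at position $0$. At position $n\in\mathbb Z$, the first three inequations hold and the last guard expression is $\varepsilon+\varepsilon4^n+O(2^n)$, which is positive for all large $|n|$. So the loop has dips and no window. ∎

### Proof of Theorem 5

A window $m$ excludes dips, as one sees by taking $N=m$. It remains to show that Alg. 2 is correct.

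If $j_0\in I_\varnothing$, then by (W1) the row $j_0$ is zero on all long runs of $\beta$. By Lemma 9, the set $P_m$ of $\alpha$ is empty for some $m$. This $m$ is a window and can be found by search.

If $j_0\notin I_\varnothing$, then the traces that expose $I_\varnothing$ give runs of $\beta$ of every length on which the row $j_0$ is positive. So $\alpha$ has runs of every length. By Thm. 11 and Lemma 9, $\alpha$ has a computable window if all $I_j$ are rigid, and it has dips otherwise.

The time bound follows from Lemmas 9 and 13. ∎

### Proof of Theorem 6

*(i) ⇒ (ii) ⇒ (iii).* If $m$ is a window, then let $\psi$ state that the guard holds after $\min(i,k-1)$ and after $\max(k-1-i,0)$ updates, for all $0\le i<m$. This is a closed-form acceleration over $\mathbb R$. Every such acceleration is also one over $\mathbb Q$ and over $\mathbb Z$.

*(iii) ⇒ (iv).* Let $\Delta$ be the sum of the degrees in $\boldsymbol x$ of the atoms of $\psi$. Fix $k$ with $P_k\neq\varnothing$, and let $X$ be the affine hull of $P_k$. Rational points are dense in $X$. Restrict the polynomials $p(k,\cdot)$ to $X$, and let $q$ be the product of those restrictions that are non-zero.

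Near a point of $X$ with $q\ne0$, the truth value of $\psi(k,\cdot)$ is constant on $X$. In contrast, every neighborhood of a point on a facet contains rational points of $X$ both inside and outside of $P_k$. So $q$ vanishes on each facet, and hence on the hyperplane of $X$ that the facet spans. A non-zero polynomial of degree at most $\Delta$ vanishes on at most $\Delta$ hyperplanes. So $P_k$ has at most $\Delta$ facets.

*If (i) fails, then $P_k$ has $\Omega(k)$ facets.* This also proves (iv) ⇒ (i). By Thm. 5, the loop has dips of some width $w$. In particular, no $P_k$ is empty. The affine hulls of the $P_k$ decrease, so they equal a fixed space $X$ for all $k\ge k_0$.

Let $k\ge k_0$. For each facet of $P_k$, choose one inequation $g_j(\mathrm{up}^n(\boldsymbol x))\ge0$ with $n<k$ that defines it, and call $n$ its position. Within $X$, the chosen inequations define $P_k$.

Let $k_0\le t\le k-w$. Take a witness of a dip for $N=k$ and apply $k-t$ updates to it. The resulting vector $\boldsymbol x$ violates the guard at some position in $[t,t+w)$ and at no other position in $[0,k)$. So $\boldsymbol x\in P_{k_0}\subseteq X$ and $\boldsymbol x\notin P_k$. Hence, $\boldsymbol x$ violates a chosen inequation, whose position must lie in $[t,t+w)$. Disjoint intervals yield distinct facets, so there are at least $\lfloor(k-k_0)/w\rfloor$ of them.

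*Claim 2.* Fix $k$ and an integer point $\boldsymbol x^0\in P_k$. The inputs for which the homogeneous part has a run of length $k$ form the recession cone $C_k$ of $P_k$. Let $X$ be its linear span.

Restrict the polynomials $\boldsymbol y\mapsto p(k,\boldsymbol x^0+\boldsymbol y)$ to $X$. For each non-zero restriction, take its homogeneous component of highest degree, and let $q$ be the product of these components. Let $\boldsymbol y\in X$ be rational with $q(\boldsymbol y)\ne0$, and let $N$ be large with $N\boldsymbol y\in\mathbb Z^d$. Then the truth value of $\psi(k,\boldsymbol x^0+N\boldsymbol y)$ is determined by the signs of the chosen components at $\boldsymbol y$. Moreover, $\boldsymbol x^0+N\boldsymbol y\in P_k$ holds for large $N$ iff $\boldsymbol y\in C_k$.

So near any point of $X$ with $q\ne0$, membership of rational points in $C_k$ is constant. As before, $C_k$ has at most $\Delta$ facets. By Claim 1, the homogeneous part has a window. If $\alpha$ is homogeneous, then $\boldsymbol 0\in P_k$ for all $k$, which gives the last statement. ∎

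### Proof of Theorem 8

Let $m$ be a window, which we can compute by Thm. 5. Let $\hat\alpha$ and $\hat A$ be as in the proof of Lemma 9, and let $\hat P_k$ and $\hat P_\omega$ be the corresponding cones. We set $\nu=2^{2m(s+1)+2(d+1)}$.

Suppose that there is a $\boldsymbol y\in P_\omega$. Then $m$ is also a window of $\hat\alpha$. Indeed, if $\hat{\boldsymbol x}$ satisfies the guard at the first $m$ and the last $m$ of $k$ positions, then so does $\hat{\boldsymbol x}+\varepsilon(1,\boldsymbol y)$ for $\varepsilon>0$. This vector has $x_0>0$, so it lies in $\hat P_k$ by the window of $\alpha$. Letting $\varepsilon\to0$ gives $\hat{\boldsymbol x}\in\hat P_k$.

Thus, the polytopes $D_k=\hat P_k\cap[-1,1]^{d+1}$ are defined by at most $2m(s+1)+2(d+1)$ inequations each, and they have at most $\nu$ vertices. List the vertices of each $D_k$ as a $\nu$-tuple, with repetitions, and pass to a subsequence on which these tuples converge.

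The limit points lie in $\bigcap_kD_k$, as the $D_k$ are closed and decreasing. Conversely, every point of $\bigcap_kD_k$ is a convex combination of each tuple. By compactness of the set of weights, it is a convex combination of the limit points. Hence, the cone $\hat P_\omega$ is generated by $\nu$ vectors. It is contained in the guard of $\hat\alpha$, and $\hat A$ maps it into itself.

It follows that $P_\omega=\{\boldsymbol x\mid(1,\boldsymbol x)\in\hat P_\omega\}$ is a polyhedron. This is trivially true if $P_\omega$ is empty. In both cases, $\boldsymbol x\in P_\omega$ holds iff there are $\nu$ vectors that satisfy the guard of $\hat\alpha$ and generate an $\hat A$-invariant cone containing $(1,\boldsymbol x)$.

This condition is a first-order formula over the reals with rational coefficients. The statement that a given number of linear inequations can define the same set is a first-order sentence. So by Tarski's theorem, such inequations exist with real algebraic coefficients, and we can find them by enumerating the candidates and testing equivalence. They form a simple invariant, since $\mathrm{up}(P_\omega)\subseteq P_\omega$. ∎
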